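# A Sharp Lower Bound for the Random Error in the Spectra of Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

We consider $m\times n$ data of norm $O(\sqrt n)$, with $m$ proportional to $n$, under symmetric i.i.d. noise. We construct data for which a finite fourth moment guarantees no rate of concentration for the spectrum of the covariance matrix, and for which tails of order $s^{-p}$, $p>4$, force fluctuations of order $n^{-(p-4)/(2p-6)}$. A dimension-free estimate for single eigenvalues shows that no data of this size are worse.

## 1 Introduction

For $A\in\mathbf R^{m\times n}$ write $\mathrm{Co}(A)=A^\top A/m$. We perturb $A$ by $X=ZD$, where $D$ is diagonal and nonnegative and the entries of $Z$ are independent copies of a symmetric random variable $z$ with $E(z^2)=1$ and $E(z^4)<\infty$. These assumptions are in force throughout. Böttcher and Wenzel [3] estimated $\Delta=\mathrm{Co}(A+X)-\mathrm{Co}(A)$ in the spectral norm. In the regime

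$$m/n\to y\in(0,\infty),\qquad \|A\|=O(\sqrt n),\qquad \|D\|\le1, \tag{1}$$

their bounds for $E(\|\Delta\|)$ and for the variance $\sigma^2(\|\Delta\|)$ are of order one. The problem comes from principal component analysis [10], where one is interested in the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\mathrm{Co}(A+X)$. Weyl's inequality turns the bounds of [3] into

$$E\Big(\max_k|\lambda_k-\lambda_k(\mathrm{Co}(A))|\Big)=O(1). \tag{2}$$

Part of this error is bias, since $E(\Delta)=D^2$. We ask how far (2) can be improved when $\lambda_k(\mathrm{Co}(A))$ is replaced by the best deterministic numbers $c_k$. For Gaussian noise, concentration of measure gives the order $\sqrt{(\log n)/n}$, and one might expect something similar in general.

Our main result is an example which rules this out. Let $\ell\to\infty$ and $\ell=o(\sqrt n)$. There is a diagonal $A$ satisfying (1) such that, for $D=I$ and all deterministic $c_k$,

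$$\sqrt n\,\ell^3\,P(|z|\ge\ell)\to\infty\quad\Longrightarrow\quad P\Big(\max_k|\lambda_k-c_k|>\frac{\ell}{\sqrt m}\Big)\to1. \tag{3}$$

To state the converse, fix an integer $q\ge1$ and put

$$\psi(t)=\sup_{s\ge t}s^4P(|z|>s),\qquad \omega(t)=(1+t)^{-q}+\psi(t).$$

Both functions decrease to zero. Let $\gamma_k$ be the median that $\lambda_k$ has under Gaussian noise. We prove that, for all $A$ and $D$ as in (1),

$$P\Big(\max_k|\lambda_k-\gamma_k|>\frac{\ell}{\sqrt m}\Big)\le C\,\frac{\sqrt n}{\ell}\,\omega(c\ell). \tag{4}$$

If $P(|z|>s)\asymp s^{-p}$ with $p>4$, then (3) and (4) show that the worst-case random error has, in probability, the exact order

$$n^{-(p-4)/(2p-6)}.$$

For $p=5$ this is $n^{-1/4}$. Under the hypotheses of [3] alone, the error tends to zero in probability, but no rate holds for all admissible laws.

A single eigenvalue behaves quite differently, and so does $\|\Delta\|$. If $\Lambda$ is one of these quantities and $\gamma$ is its Gaussian median, then in the regime (1)

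$$P\big(|\Lambda-\gamma|>t/\sqrt n\big)\le C\,\omega(ct),\qquad 0<t\le\sqrt n. \tag{5}$$

This is a special case of Theorem 3.1, which holds for all $m,n,A,D$. Thus each eigenvalue is typically within $O(n^{-1/2})$ of its Gaussian location, while in our example some eigenvalue, of random index, is much farther away. We do not treat the more general noise $Z\circ S$ that also appears in [3].

We now describe the closest earlier results, in our normalization. For bounded entries, Alon, Krivelevich, and Vu [1] and Meckes [11] proved concentration of the $k$th eigenvalue, the latter on the scale $\sqrt{k/n}$. Brailovskaya and van Handel [5] compare a much wider class of random matrices with Gaussian ones. For the Hausdorff distance of the spectra their results give, up to logarithms, $n^{-1/6}$ for bounded entries and $n^{-(p-4)/(12p)}$ for $p$ moments. Tropp [12] obtains a one-sided comparison for the extreme eigenvalues, with error $n^{-1/4}\sqrt{\log n}$ for bounded entries. Much finer information is available at regular spectral edges [9], but we assume no regularity.

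Two known effects lie behind the example. One large entry can create an outlier [2], and outliers of a localized deformation feel individual noise entries [6]. Without data, the large entry must have size $\sqrt n$, and it is unlikely to exist. Our matrix $A$ has about $\sqrt n/\ell$ clusters of singular values, each of multiplicity of order $\ell^2$. The gaps between the clusters just survive the noise, and an entry of size $\ell$ inside any cluster pushes an eigenvalue into the next gap or across it.

Both (3) and (4) rely on (5). Its proof uses the Efron–Stein inequality [4], Lindeberg's replacement method (see [7]), and an iteration over nested intervals in the manner of De Giorgi. The gaps are obtained by the method of random characteristics of von Soosten and Warzel [13].

## 2 Deterministic Matrix Plus Random Matrix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and $E(z^4)$. Eigenvalues are listed in decreasing order, and $\Gamma$ is an $m\times n$ matrix of independent standard Gaussian variables. For $Y\in\mathbf R^{m\times n}$ let

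$$\widehat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},$$

and let $\mathcal I$ and $\mathcal J$ be the index sets of the two blocks. In this section $i\in\mathcal I$ and $j\in\mathcal J$, so that $\widehat Z=\sum z_{ij}V_{ij}$ with $V_{ij}=e_ie_j^\top+e_je_i^\top$. We study

$$H=H_0+\widehat Z,$$

where $H_0$ is an arbitrary real symmetric matrix. We begin with quadratic forms.

**Lemma 2.1** *Let $R$ be a complex symmetric matrix with $\|R\|\le1$. Let $x=x_0+\xi$, where $x_0$ is a fixed real vector and $\xi$ has independent copies of $z$ in the coordinates $j\in\mathcal J$ and zeros elsewhere. For $T\ge1$ put*

$$\tau=\sum_{j\in\mathcal J}\|Re_j\|^2,\quad Q=T^2+\|Rx\|^2,\quad f=x^\top Rx-E(x^\top Rx),\quad U=\Big(1+\frac{|f|}Q\Big)^2.$$

*Then $E(|f|^2)\le CE(Q)$, $E(U)\le C$, and $E(U;\,Q<\tau/32)\le CT^{-q}$.*

*Proof.* Write $f=f_0+2\|Rx_0\|\zeta$, where $f_0=\xi^\top R\xi-E(\xi^\top R\xi)$ and $\zeta=(Rx_0)^\top\xi/\|Rx_0\|$, with $\zeta=0$ if $Rx_0=0$. Direct expansion gives

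$$E(|f_0|^2)\le C\tau,\qquad E(|\zeta|^4)\le C,\qquad E(\|R\xi\|^4)\le C\tau^2.$$

The first claim follows because $E(Q)=T^2+\|Rx_0\|^2+\tau$. Since $\|Rx_0\|\le\sqrt Q+\|R\xi\|$ and $Q\ge1$,

$$U\le C\Big(1+|\zeta|^2+\frac{|f_0|^2+\|R\xi\|^2|\zeta|^2}{Q}\Big). \tag{6}$$

Hence $E(U;\,Q\ge\tau/32)\le C$. It remains to prove the third claim, for which we may assume $\tau>32T^2$.

Put $L^2=2E(z^4)$ and $S=\sum_j\|Re_j\|^2\xi_j^2\,\mathbf 1(|\xi_j|\le L)$. Then $E(S)\ge\tau/2$. Condition on all $|\xi_j|$ and on the signs of those $\xi_j$ with $|\xi_j|>L$. As a function of the remaining signs, $\|Rx\|$ is convex and $L$-Lipschitz, and its mean square is at least $S$. By Talagrand's inequality, such a function deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16L^2)}$ (see [4]). So $\|Rx\|^2<S/4$ has conditional probability at most $Ce^{-cS}$.

Let $P_*$ and $E_*$ denote conditioning on all $|\xi_j|$. Distinguishing $S\ge\tau/8$ from $S<\tau/8$, we find a constant $0<\theta\le L^{-2}$ with

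$$P_*(Q<\tau/32)\le Ce^{2\theta(\tau/8-S)}.$$

Moments of fixed order of polynomials of degree at most two in independent signs are equivalent, by Bonami's inequality [4]. Therefore (6) and the Cauchy–Schwarz inequality give

$$E_*(U;\,Q<\tau/32)\le Ce^{\theta(\tau/8-S)}\Big[1+E_*(|f_0|^2)+\big(1+E_*(\|R\xi\|^2)\big)E_*(|\zeta|^2)\Big].$$

Under the probability with density $e^{-\theta S}/E(e^{-\theta S})$, the $\xi_j$ remain independent and symmetric. The law of $\xi_j$ changes by a factor between $e^{-\|Re_j\|^2}$ and $e^{\|Re_j\|^2}$. Its fourth moment is thus at most $C$, and its variance differs from 1 by at most $C\|Re_j\|^2$. It follows that the bracket has expectation at most $C\tau^2$ under this probability. Finally, $e^{-u}\le1-u/2$ on $[0,1]$ implies $E(e^{-\theta S})\le e^{-\theta\tau/4}$. We arrive at the bound $C\tau^2e^{-\theta\tau/8}\le CT^{-q}$. □

From now on $T$ exceeds a sufficiently large constant, and $G=(H-\mathrm iT)^{-1}$. Put

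$$a_{\mathcal I}=\sum_{i\in\mathcal I}|G_{ii}|^2,\qquad K_{\mathcal I}=T^2+T\sum_{i\in\mathcal I}\operatorname{Im}G_{ii},$$

and define $a_{\mathcal J}$ and $K_{\mathcal J}$ likewise. We shall repeatedly use

$$\sum_l|G_{il}|^2=\frac{\operatorname{Im}G_{ii}}T\le\frac{|G_{ii}|}T\le\frac1{T^2}, \tag{7}$$

which holds for every row of $G$. In particular, $a_{\mathcal J}\le K_{\mathcal J}/T^2$. The next lemma is what makes our estimates independent of the dimensions.

**Lemma 2.2** *We have $E(a_{\mathcal I}a_{\mathcal J})\le C$ and*

$$E\sum_{i\in\mathcal I}|G_{ii}|^2a_{\mathcal J}\,\mathbf 1\big(T|G_{ii}|a_{\mathcal J}>34\big)\le CT^{-q}. \tag{8}$$

*The same holds with $\mathcal I$ and $\mathcal J$ interchanged.*

*Proof.* A superscript $(i)$ refers to $H$ with row and column $i$ removed. We have $G_{ll}-G^{(i)}_{ll}=G_{il}^2/G_{ii}$, with the convention $G_{ii}^{(i)}=0$. By (7), the moduli of these differences sum to at most $1/T$. Removing an index therefore changes $K_{\mathcal I}$ and $K_{\mathcal J}$ by at most 1, and $\sqrt{a_{\mathcal J}}$ by at most $1/T$.

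Let $E_i$ be the expectation over row $i$ of $Z$. We apply Lemma 2.1 with $R=TG^{(i)}$ and with $x$ the $i$th column of $H$ without its diagonal entry. Schur's formula gives

$$-\frac T{G_{ii}}=h:=\mathrm iT^2-TH_{ii}+x^\top Rx,\qquad \operatorname{Im}h=Q,\qquad T\operatorname{Im}G_{ii}=Q|G_{ii}|^2.$$

Moreover, $T^2+\tau=K_{\mathcal J}^{(i)}$. Call $i$ bad if $Q<\tau/32$. If $i$ is not bad, then $T|G_{ii}|a_{\mathcal J}\le K_{\mathcal J}/Q\le34$.

With $g=T/|E_i(h)|$ we have $|G_{ii}|^2\le g^2U$. Since $|E_i(h)|\ge E_i(Q)\ge T^2$, the event $|f|>|E_i(h)|$ has conditional probability at most $C/T^2$. Hence, with conditional probability at least $1/2$, both $|G_{ii}|\ge g/2$ and $Q\ge K_{\mathcal J}/34$. This shows that $g^2\le CE_i(T\operatorname{Im}G_{ii}/K_{\mathcal J})$. For every nonnegative function $v$ of $H^{(i)}$ we obtain

$$E(|G_{ii}|^2v)+T^qE(|G_{ii}|^2v;\ i\text{ bad})\le C\,E\Big(\frac{T\operatorname{Im}G_{ii}}{K_{\mathcal J}}\,v\Big). \tag{9}$$

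First use the analogue of (9) for $j\in\mathcal J$ with $v=K^{(j)}_{\mathcal I}/K^{(j)}_{\mathcal J}$. Summation over $j$ gives $E(a_{\mathcal J}K_{\mathcal I}/K_{\mathcal J})\le C$. Next use (9) with $v=a^{(i)}_{\mathcal J}\mathbf 1(a^{(i)}_{\mathcal J}\ge1/4)$, which satisfies $a_{\mathcal J}\mathbf 1(a_{\mathcal J}\ge1)\le2v\le8a_{\mathcal J}$. Summation over $i$ gives

$$E(a_{\mathcal I}a_{\mathcal J};\ a_{\mathcal J}\ge1)+T^qE\Big(\sum_{i\text{ bad}}|G_{ii}|^2a_{\mathcal J};\ a_{\mathcal J}\ge1\Big)\le C.$$

The indicator in (8) vanishes unless $i$ is bad and $a_{\mathcal J}\ge1$, so (8) follows. By symmetry we also have $E(a_{\mathcal I}a_{\mathcal J};\,a_{\mathcal I}\ge1)\le C$, and in the remaining case $a_{\mathcal I}a_{\mathcal J}\le1$. □

Fix a smooth nondecreasing function $\varphi_0$ that is 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. A *ramp* is a function $\varphi(u)=\varphi_0((u-u_0)/(\eta T))$ whose *window* $[u_0-3\eta T,u_0+3\eta T]$ lies in $[-T,T]$. Given a ramp, let $F=\operatorname{tr}\varphi(H)$, let $\Pi$ be the spectral projection of $H$ for the window, and let $N=\operatorname{tr}\Pi$. Put

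$$\mu_{ij}=\sqrt{|G_{ii}G_{jj}|}+|G_{ij}|,\qquad w_{ij}=\frac1T\Big(\Pi_{ii}\sqrt{|G_{jj}/G_{ii}|}+\Pi_{jj}\sqrt{|G_{ii}/G_{jj}|}\Big).$$

Since $\Pi_{ll}\le2T\operatorname{Im}G_{ll}$, we have $w_{ij}\le4\mu_{ij}\le8/T$.

**Lemma 2.3** *If $|s|\mu_{ij}\le c\eta$ and $1\le l\le4$, then*

$$\Big|\frac{d^l}{ds^l}\operatorname{tr}\varphi(H+sV_{ij})\Big|\le C\eta^{-l}\mu_{ij}^{l-1}w_{ij}. \tag{10}$$

*Furthermore, there is a random variable $\mathcal R\ge0$ such that*

$$E\sum_{i,j}\mu_{ij}^4\le C,\qquad \sum_{i,j}\mu_{ij}^3w_{ij}\le\frac{CN}{T^2}+\mathcal R,\qquad E(\mathcal R)\le CT^{-q}. \tag{11}$$

*Proof.* Estimate (10) is deterministic, and by scaling we may take $T=1$ in its proof. We drop the indices of $\mu$ and $w$. Let $W$ have the columns $be_i$ and $e_j/b$, where $b^4=|G_{jj}/G_{ii}|$, and let $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $V_{ij}=W\Sigma W^\top$. Define

$$M_s(\zeta)=W^\top(H+sV_{ij}-\zeta)^{-1}W,\qquad M^\circ(\zeta)=W^\top(I-\Pi)(H-\zeta)^{-1}W.$$

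The resolvent identity gives $M_s=(I+sM_0\Sigma)^{-1}M_0$. We have $\|M_0(\mathrm i)\|\le\mu$, and hence $\|M_s(\mathrm i)\|\le2\mu$ and $\|M^\circ(\mathrm i)\|\le\mu+w\le5\mu$.

Let $\zeta=u+\mathrm iv$ range over the rectangle $|u-u_0|\le2\eta$, $|v|\le\eta$. For real $\lambda$,

$$\Big|\frac1{\lambda-\zeta}-\frac1{\lambda-\mathrm i}\Big|\le\frac{C}{\min(1,|\lambda-\zeta|)}\operatorname{Im}\frac1{\lambda-\mathrm i}.$$

The spectral theorem therefore yields $\|M_s(\zeta)\|\le C\mu/|v|$ and $\|M^\circ(\zeta)\|\le C\mu/\eta$. If $c$ is small, then $M_s^\circ=M^\circ(I+s\Sigma M^\circ)^{-1}$ is analytic in the whole rectangle and has norm at most $C\mu/\eta$. From

$$M_s-M_s^\circ=(I-sM_s\Sigma)(M_0-M^\circ)(I+s\Sigma M^\circ)^{-1}$$

and $\|M_0-M^\circ\|\le w/|v|$ we get $\|M_s-M_s^\circ\|\le C\eta w/v^2$.

Choose a smooth extension $\chi$ of $\varphi'$, supported in the rectangle, with $|\bar\partial\chi|\le C\eta^{-7}|v|^5$. The Helffer–Sjöstrand formula [8] states that $\varphi'(H)=\pi^{-1}\int\bar\partial\chi(\zeta)(H-\zeta)^{-1}du\,dv$. Since $\partial_sM_s=-M_s\Sigma M_s$, the derivative in (10) equals

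$$\frac{(-1)^{l-1}(l-1)!}{\pi}\int\bar\partial\chi\,\big[\operatorname{tr}(\Sigma M_s)^l-\operatorname{tr}(\Sigma M_s^\circ)^l\big]\,du\,dv.$$

Here the subtracted term contributes zero because it is analytic. The bracket is at most $C(\mu/|v|)^{l-1}\eta w/v^2$ in modulus, and (10) follows.

We return to large $T$. By (7), $\sum_{i,j}|G_{ij}|^4\le\min(a_{\mathcal I},a_{\mathcal J})\le\sqrt{a_{\mathcal I}a_{\mathcal J}}$. Lemma 2.2 thus gives the first part of (11). Again by (7), $|G_{ij}|^3w_{ij}\le|G_{ij}|^2(\Pi_{ii}+\Pi_{jj})/T^2$, and these terms sum to at most $N/T^4$. Finally,

$$\sum_{i,j}|G_{ii}G_{jj}|^{3/2}w_{ij}=\sum_i\frac{\Pi_{ii}|G_{ii}|a_{\mathcal J}}T+\sum_j\frac{\Pi_{jj}|G_{jj}|a_{\mathcal I}}T.$$

The $i$th term is at most $34\Pi_{ii}/T^2$ if the indicator in (8) vanishes, and at most $2|G_{ii}|^2a_{\mathcal J}$ otherwise. The sum over $j$ is analogous, so (8) completes the proof. □

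For $\alpha\in[0,1]$, a subscript $\alpha$ indicates that each entry of $Z$ is independently a copy of $z$ with probability $\alpha$ and standard Gaussian otherwise. The preceding lemmas hold uniformly for these laws. We write $\operatorname{med}$ for the smallest median.

**Lemma 2.4** *For every ramp,*

$$\Big|\frac d{d\alpha}E_\alpha(F)\Big|\le C\eta^{-4}\min\big(1,\ T^{-2}E_\alpha(N)+\omega(c\eta T)\big), \tag{12}$$

$$\sigma_\alpha^2(F)\le C\eta^{-4}\big(T^{-2}E_\alpha(N)+\omega(c\eta T)\big). \tag{13}$$

*If $\nu>0$, $u\ge1/(20q)$, and $\theta:=C\eta^{-4}\nu/(Tu)^2\le1/2$, then*

$$E\big(|F-\operatorname{med}F|-2qu\big)_+^2\le2u^2\theta^q+C\eta^{-4}\big(T^{-2}E(N-\nu)_++\omega(c\eta T)\big). \tag{14}$$

*Proof.* The matrix $V_{ij}$ has one positive and one negative eigenvalue. By interlacing, changing one entry of $Z$ changes $F$ by at most 1.

The derivative in (12) is the sum over $(i,j)$ of the expected difference between replacing $z_{ij}$ by a fresh copy of $z$ and replacing it by a fresh Gaussian variable. Given the other entries, this difference does not depend on $z_{ij}$. At the cost of a factor $4/3$ we may therefore estimate its modulus on the event $|z_{ij}|\le2$.

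On this event the two increments $s$ have the same first three moments, have bounded fourth moments, and satisfy $t^4P(|s|>t)\le C\omega(t/2)$ for all $t>0$. Put $s_0=c\eta/\mu_{ij}\ge c\eta T/2$ and expand $F$ to third order in $s$. By (10), the remainder is at most $C\eta^{-4}\mu_{ij}^3w_{ij}s^4$ for $|s|\le s_0$, and at most $C(|s|/s_0)^3$ for $|s|>s_0$. Its expectation over $s$ is thus at most

$$C\eta^{-4}\big(\mu_{ij}^3w_{ij}+\mu_{ij}^4\,\omega(c\eta T)\big).$$

The Taylor polynomials cancel in expectation. Now (11) and $w_{ij}\le4\mu_{ij}$ give (12).

Next let $F^{ij}$ be obtained by replacing $z_{ij}$ with an independent copy $z'$. The Efron–Stein inequality and the exchangeability of $z_{ij}$ and $z'$ imply, for 1-Lipschitz $\Psi$,

$$\sigma^2(\Psi(F))\le\sum_{i,j}E\big((\Psi(F)-\Psi(F^{ij}))^2;\ |z_{ij}|\le|z'|\big). \tag{15}$$

Let $c_1$ be a small constant. By (11), the events $|z'|\mu_{ij}>c_1\eta$ contribute at most $C\eta^{-4}\omega(c\eta T)$ to (15). In the remaining cases, (10) gives $|F-F^{ij}|\le1/(20q)$ and

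$$|F-F^{ij}|\le C\big(|z'|\,|\varphi'(H)_{ij}|+z'^2\eta^{-2}\mu_{ij}w_{ij}\big).$$

Square this, average over $z'$, and sum. Since $\|\varphi'(H)\|_{\mathsf F}^2\le CN/(\eta T)^2$, the result is at most $C\eta^{-4}(N/T^2+\mathcal R)$. This proves (13).

For (14), take $\Psi_l(x)=(x-\operatorname{med}F-2lu)_+$ and put $e_l=E(\Psi_l(F)^2)$. As $\Psi_l(F)$ vanishes with probability at least $1/2$, we have $e_l\le2\sigma^2(\Psi_l(F))$. An increment of size at most $u$ changes $\Psi_l(F)$ only if $F>\operatorname{med}F+(2l-1)u$. Using $N\le\nu+(N-\nu)_+$, we obtain from (15)

$$e_l\le\theta u^2P\big(F>\operatorname{med}F+(2l-1)u\big)+\mathcal E,$$

where $\mathcal E$ has the form of the last term of (14). Thus $e_1\le\theta u^2+\mathcal E$ and $e_{l+1}\le\theta e_l+\mathcal E$, whence $e_q\le\theta^qu^2+2\mathcal E$. The lower deviations are treated in the same way. □

The law of a continuous function of $\Gamma$ has connected support, so its median is unique.

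**Proposition 2.5** *For all $m,n,k$, all real symmetric $H_0$, and all $t>0$,*

$$P\big(|\lambda_k(H_0+\widehat Z)-\operatorname{med}\lambda_k(H_0+\widehat\Gamma)|>t\big)\le C\omega(ct).$$

*Proof.* For $r\ge0$ put $t_r=(1-2^{-r-1})T$, and let $N_r$ count the eigenvalues of $H$ in $[-t_r,t_r]$. Let $F_r^-$ and $F_r^+$ come from the ramps with the windows $[-t_{r+1},-t_r]$ and $[t_r,t_{r+1}]$. These have $\eta_r=2^{-r}/24$, and each window contains at most $N_{r+1}$ eigenvalues. Clearly,

$$N_r\le F_r^--F_r^+,\qquad \lambda_k(H)\le-T\Rightarrow F_r^-\le k-1,\qquad \lambda_k(H)\ge T\Rightarrow F_r^+\ge k. \tag{16}$$

Write $\omega_r=\omega(c\eta_rT)$ and $\delta=\omega_q$. We prove that deviations above $4T$ have probability at most $C\delta$. We may assume that $\delta$ is below any given constant, which forces $T$ to be large.

*Step 1: the medians.* Suppose that $P_\alpha(\lambda_k(H)\le-T)\ge1/2$ and $P_{\alpha'}(\lambda_k(H)\ge T)\ge1/2$, where $\{\alpha,\alpha'\}=\{0,1\}$. By (16) and Chebyshev's inequality,

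$$E_\alpha(F_r^-)\le k-1+\sqrt2\,\sigma_\alpha(F_r^-),\qquad E_{\alpha'}(F_r^+)\ge k-\sqrt2\,\sigma_{\alpha'}(F_r^+).$$

Let $x_r$ be the supremum of the expectation of $N_r$ over all mixture laws. Then (12), (13), and (16) yield

$$1+x_r\le C4^r\sqrt{T^{-2}x_{r+1}+\omega_r}+C16^r\min(1,\ T^{-2}x_{r+1}+\omega_r).$$

The number $x=\sup_r16^{-r}x_r$ is finite and satisfies $x\le C+C\sqrt x$. Hence $x_1\le C$. The case $r=0$ now gives $1\le C\sqrt{T^{-2}+\delta}$, which is false for small $\delta$. Since we may add any multiple of $I$ to $H_0$, the medians of $\lambda_k(H)$ for $\alpha=0$ and $\alpha=1$ differ by less than $2T$.

*Step 2: the tails.* Let $\alpha=1$, and suppose that the events $\lambda_k(H)\le-T$ and $\lambda_k(H)\ge T$ both have probability at least $\beta>C_2\delta$, with $C_2$ large. We show by downward induction that

$$E(N_r-T^r)_+\le\beta T^r. \tag{17}$$

This is trivial when $T^r\ge m+n$. Assume it for $r+1$, and apply (14) with $\nu=T^{r+1}$ and $u=T^r/(20q)$. Then $\theta\le C/T$. With $m_r^\pm=\operatorname{med}F_r^\pm$ we get

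$$\frac1{u^2}\sum_\pm E\big(|F_r^\pm-m_r^\pm|-2qu\big)_+^2\le CT^{-q}+C\frac{16^r}{T^{2r}}\big(\beta T^{r-1}+\omega_r\big)\le C\delta+\frac{C\beta}T<\beta. \tag{18}$$

Here we used $\omega_r\le\delta$ for $r\le q$, and $16^rT^{-2r}\le T^{-q}\le C\delta$ for $r>q$.

As $(2q+1)u\le T^r/5$, each $F_r^\pm$ differs from $m_r^\pm$ by more than $T^r/5$ with probability less than $\beta$. Together with (16) this gives

$$m_r^--m_r^+\le-1+\tfrac25T^r. \tag{19}$$

Consequently, $(N_r-T^r)_+\le\sum_\pm(|F_r^\pm-m_r^\pm|-(2q+1)u)_+$. By (18), the right-hand side has expectation at most $u\beta$, which proves (17).

For $r=0$, however, (19) contradicts $F_0^-\ge F_0^+$. After a translation we conclude that $\lambda_k(H)$ differs from its own median by $2T$ or more with probability at most $2C_2\delta$. Step 1 completes the proof. □

The last lemma of this section produces gaps. We denote by $\operatorname{tr}_{\mathcal I}$ and $\operatorname{tr}_{\mathcal J}$ the traces of the two diagonal blocks.

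**Lemma 2.6** *Let $H_0$ be invertible with $\|H_0^{-1}\|_{\mathsf F}\le1/10$. With probability at least $3/4$, the matrix*

$$H_0+\widehat\Gamma+\operatorname{diag}\big((\operatorname{tr}_{\mathcal J}H_0^{-1})I_m,\ (\operatorname{tr}_{\mathcal I}H_0^{-1})I_n\big)$$

*is within spectral distance 1 of a symmetric matrix that has as many positive eigenvalues as $H_0$.*

*Proof.* Let $B_t$ be a matrix of independent Brownian motions with $B_1=\Gamma$. For symmetric $M$ put

$$\mathcal S(M)=\sum_{i,j}V_{ij}MV_{ij}=\begin{pmatrix}(\operatorname{tr}_{\mathcal J}M)I_m&M_{\mathcal I\mathcal J}\\M_{\mathcal J\mathcal I}&(\operatorname{tr}_{\mathcal I}M)I_n\end{pmatrix}.$$

Solve $dM_t=-M_t\,d\widehat B_t\,M_t$ with $M_0=H_0^{-1}$, and stop when $\|M_t\|_{\mathsf F}=1/5$. Let

$$H_t=H_0+\widehat B_t+\int_0^t\mathcal S(M_s)\,ds.$$

Itô's formula gives $d(H_tM_t)=(I-H_tM_t)\,d\widehat B_t\,M_t$. By uniqueness for linear equations, $H_tM_t=I$ up to the stopping time. The number of positive eigenvalues of $H_t$ is constant until then.

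Since $\sum_{i,j}\|MV_{ij}M\|_{\mathsf F}^2\le\|M\|_{\mathsf F}^4$, the process stops by time 1 with probability at most $100\cdot5^{-4}=0.16$. The martingales $\operatorname{tr}_{\mathcal I}M_t$ and $\operatorname{tr}_{\mathcal J}M_t$ have quadratic variation at most $2\cdot5^{-4}$ on $[0,1]$. By Doob's inequality, each of them moves by more than $1/2$ with probability at most $0.013$. Outside these three events, $H_1$ differs from the matrix in the statement by at most $1/2+1/5$. □

## 3 The Random Error in Covariance Matrices

We first transfer Proposition 2.5 to covariance matrices.

**Theorem 3.1** *Let $m,n,A,D$ be arbitrary, and put $\rho=\|A\|+(\sqrt m+\sqrt n)\|D\|$. Let $\Lambda$ be one of $\|\Delta\|$, $\lambda_k(\Delta)$, $\lambda_k(\mathrm{Co}(A+X))$, and let $\gamma$ be its median for $Z=\Gamma$. Then, for all $t>0$,*

$$P\Big(|\Lambda-\gamma|>\frac{t\|D\|\,(\rho+t\|D\|)}m\Big)\le C\omega(ct). \tag{20}$$

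*For $\Lambda=\|\Delta\|$ and $t\ge2$, the supremum of the left-hand side over $m,n,A,D$ is at least $c\psi(5t)$.*

*Proof.* By scaling and approximation we may assume that $\|D\|=1$ and that $D$ is invertible. Let $Y=A+ZD$, let $B$ be $0$ or $A^\top A$, and let $x$ be the Gaussian median of $\mu=\lambda_k(Y^\top Y-B)$. From $E(\|\Gamma\|)\le\sqrt m+\sqrt n$ we get $|x|\le9\rho^2$. Hence $\|B+xI\|\le r^2$ with $r=4\rho$. Consider

$$\mathcal H=\begin{pmatrix}-rI&Y\\Y^\top&-(B+xI)/r\end{pmatrix}.$$

Taking a Schur complement shows that, for $s>-r$, the number $\lambda_k(\mathcal H)-s$ has the same sign as

$$\lambda_k\Big(Y^\top Y-B-xI-\frac sr(B+xI)-s(r+s)I\Big).$$

In particular, $\lambda_k(\mathcal H)$ has the sign of $\mu-x$. Moreover, $|\mu-x|>2rt+t^2$ implies $|\lambda_k(\mathcal H)|>t$. For negative deviations we use here that $\mu-x\ge-r^2$, which forces $t<r$.

We can write $\mathcal H=W(H_0+\widehat Z)W$ with $W=\operatorname{diag}(I,D)$ and a deterministic $H_0$. By Ostrowski's theorem on congruences, $\lambda_k(\mathcal H)=\theta\lambda_k(H_0+\widehat Z)$ with $0<\theta\le\|W\|^2=1$. The Gaussian median of $\lambda_k(H_0+\widehat Z)$ is therefore zero, and Proposition 2.5 gives

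$$P(|\mu-x|>8\rho t+t^2)\le C\omega(ct).$$

Replacing $t$ by $t/8$ proves (20) for both kinds of eigenvalues.

Since $\|\Delta\|=\max(\lambda_1(\Delta),-\lambda_n(\Delta))$, the same estimate holds for $\|\Delta\|$ with the center $\gamma'$ formed from the two Gaussian medians. Applied to Gaussian noise, it shows that $|\gamma-\gamma'|\le C\rho/m$. This difference can be absorbed into the constants.

For the last claim we use the large-entry argument of [2]. Let $s\ge5t$, $m=n=\lfloor s^2/25\rfloor$, $A=0$, and $D=I$. Then $\gamma\le16$, and the threshold in (20) is at most 8 because $t\le2\sqrt n$. If some entry of $Z$ exceeds $s$ in modulus, then $\|\Delta\|>25$. This has probability at least $1-\exp(-n^2P(|z|>s))\ge cs^4P(|z|>s)$. □

The fourth moment cannot be dispensed with. For $n=1$, $A=0$, and $D=1$ we have $\|\Delta\|=m^{-1}\sum_iz_{i1}^2$, and by the converse of the central limit theorem its fluctuations are of order $m^{-1/2}$ only if $E(z^4)<\infty$.

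In what follows, $\lambda_k=\lambda_k(\mathrm{Co}(A+X))$ and $\gamma_k$ is its Gaussian median.

**Corollary 3.2** *In the regime (1), inequality (4) holds for $1\le\ell\le\sqrt n$. The constants now also depend on the bounds for $m/n$, $n/m$, and $\|A\|/\sqrt n$.*

*Proof.* Put $\varepsilon=\ell/\sqrt m$. The $\gamma_k$ lie in a bounded interval, which we divide into at most $C/\varepsilon$ cells of length $\varepsilon/2$. For each cell, select the smallest and the largest $k$ with $\gamma_k$ in that cell. If $|\lambda_k-\gamma_k|\le\varepsilon/2$ for the selected indices, then monotonicity in $k$ gives $|\lambda_k-\gamma_k|\le\varepsilon$ for all indices. Apply (20) with $t=c\ell$ to each selected index. □

We now come to the example.

**Theorem 3.3** *Let $m/n\to y\in(0,\infty)$, $\ell\to\infty$, and $\ell/\sqrt n\to0$. Put*

$$L=\lfloor\sqrt n/\ell\rfloor,\qquad d=\lfloor10^{-4}\ell^2\rfloor,\qquad b_r=20\sqrt{m+n}+r\ell\quad(1\le r\le L).$$

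*Let $A$ be the diagonal $m\times n$ matrix whose diagonal consists of $d$ copies of each $b_r$, followed by zeros, and let $D=I$. Then $\|A\|\le21\sqrt{m+n}$, and for every choice of deterministic numbers $c_k=c_k(n)$,*

$$\liminf_{n\to\infty}P\Big(\max_k|\lambda_k-c_k|>\frac\ell{\sqrt m}\Big)\ge1-\exp(-10^{-8}M),$$

*where $M=\liminf\sqrt n\,\ell^3P(|z|\ge\ell)\in[0,\infty]$.*

*Proof.* We take $n$ large. Then $A$ is well defined, since $Ld=o(n)$. Put $\varepsilon=\ell/\sqrt m$. Call a position $(i,j)$ of $Z$ admissible if $i\ne j$ and $A_{ii}=A_{jj}\ne0$. There are $Ld(d-1)\sim10^{-8}\sqrt n\,\ell^3$ such positions. Fix one, with $A_{ii}=A_{jj}=b=b_r$, and put

$$k=(L-r)d+1,\qquad A_\xi=A+\xi e_ie_j^\top.$$

*Step 1: Gaussian noise.* Passing from $A$ to $A_{\pm\ell}$ replaces two copies of the singular value $b$ by $\sqrt{b^2+\ell^2/4}\pm\ell/2$. One of these is at least $b+\ell/2$, and the other is at most $b$. Let $x_-=b+\ell/8$ and $x_+=b+3\ell/8$. For $x\in[x_-,x_+]$, the matrix $\widehat A_\xi-x$ has $k-1$ positive eigenvalues if $\xi=0$, and $k$ if $\xi=\pm\ell$. In all three cases,

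$$\|(\widehat A_\xi-x)^{-1}\|_{\mathsf F}^2\le\frac{m+n}{x^2}+\frac d{\ell^2}\,\frac{\pi^2}{\sin^2(\pi/8)}+\frac{128}{\ell^2}\le\frac1{100}. \tag{21}$$

The three terms account for the nonpositive eigenvalues of $\widehat A_\xi$, the clusters, and the two displaced values. Define

$$\alpha(x)=x-\operatorname{tr}_{\mathcal J}(\widehat A-x)^{-1},\qquad \beta(x)=x-\operatorname{tr}_{\mathcal I}(\widehat A-x)^{-1}.$$

By (21), both functions exceed $19\sqrt{m+n}$ and have derivative at least $0.99$ on $[x_-,x_+]$. Replacing $A$ by $A_{\pm\ell}$ changes them by less than 1, because the inverse changes by a matrix of rank at most two and Frobenius norm at most $1/5$.

For $\alpha,\beta>0$, the number of positive eigenvalues of $\widehat Y-\operatorname{diag}(\alpha I_m,\beta I_n)$ equals the number of eigenvalues of $Y^\top Y$ above $\alpha\beta$. We apply Lemma 2.6 to $\widehat A-x_-$ and to $\widehat A_{\pm\ell}-x_+$. It shows that each of the inequalities

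$$\lambda_k(\mathrm{Co}(A+\Gamma))\le g_-:=\frac{(\alpha(x_-)+1)(\beta(x_-)+1)}m,$$

$$\lambda_k(\mathrm{Co}(A_{\pm\ell}+\Gamma))\ge g_+:=\frac{(\alpha(x_+)-2)(\beta(x_+)-2)}m$$

holds with probability at least $3/4$. Hence they hold for the medians, and in particular $\gamma_k\le g_-$. Each factor in the numerator of $g_+$ exceeds the corresponding factor of $g_-$ by at least $\ell/5$. Therefore $g_+-g_-\ge7\varepsilon$.

*Step 2: one large entry.* Let $Y_\xi$ be $A+Z$ with $z_{ij}$ replaced by $\xi$, and let $\lambda(\xi)=\lambda_k(\mathrm{Co}(Y_\xi))$. The event

$$\mathcal G_{ij}=\{\lambda(0)<g_-+\varepsilon,\quad \lambda(\ell)>g_+-\varepsilon,\quad \lambda(-\ell)>g_+-\varepsilon\}$$

is independent of $z_{ij}$. We claim that its probability tends to 1, uniformly over the admissible positions. Indeed, $\ell\to\infty$, so Theorem 3.1 places $\lambda_k(\mathrm{Co}(A_\xi+Z))$ within $\varepsilon/2$ of its Gaussian median with probability $1-o(1)$, for $\xi=0,\pm\ell$. These medians are bounded. The singular values of $Y_\xi$ and $A_\xi+Z$ differ by at most $|z_{ij}|$, which is $o(\ell)$ in probability. This proves the claim.

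On $\mathcal G_{ij}$, choose $g\in(g_+-2\varepsilon,g_+-\varepsilon)$ that is not an eigenvalue of $\mathrm{Co}(Y_0)$. Then $\det(\widehat Y_\xi-\sqrt{mg})$ is a nonzero polynomial of degree at most two in $\xi$, and it vanishes whenever $\lambda(\xi)=g$. By continuity this happens once in $(-\ell,0)$ and once in $(0,\ell)$, and hence nowhere else. Thus $\lambda(\xi)>g$ for all $|\xi|\ge\ell$. We have shown that

$$\mathcal G_{ij}\ \text{ and }\ |z_{ij}|\ge\ell\quad\Longrightarrow\quad\lambda_k-\gamma_k\ge5\varepsilon. \tag{22}$$

*Step 3: counting positions.* Assume $M>0$ and fix a finite $0<M'<10^{-8}M$. Select $\lfloor M'/P(|z|\ge\ell)\rfloor$ admissible positions. The probability that $|z_{ij}|\ge\ell$ at one of them tends to $1-e^{-M'}$. The probability that this occurs at a selected position where $\mathcal G_{ij}$ fails is at most $M'\max P(\mathcal G_{ij}^c)=o(1)$. By (22),

$$\liminf P\Big(\max_k|\lambda_k-\gamma_k|\ge5\varepsilon\Big)\ge1-e^{-M'}.$$

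This gives the required bound for those $n$ with $\max_k|c_k-\gamma_k|\le2\varepsilon$. For any other $n$, choose an index with $|c_k-\gamma_k|>2\varepsilon$. Theorem 3.1 then gives $|\lambda_k-c_k|>\varepsilon$ with probability $1-o(1)$. It remains to let $M'\to10^{-8}M$. □

**Corollary 3.4** *Let $m/n\to y\in(0,\infty)$.*

(a) *Suppose that $P(|z|>s)\asymp s^{-p}$ as $s\to\infty$, with $p>4$. Put $\varepsilon_n=n^{-(p-4)/(2p-6)}$, and let $\delta>0$. For all $A,D$ satisfying (1) there is a $K$ such that*

$$\limsup P\Big(\max_k|\lambda_k-\gamma_k|>K\varepsilon_n\Big)\le\delta.$$

*Conversely, there are $\theta>0$ and matrices $A$ satisfying (1) such that, for $D=I$ and all deterministic $c_k$,*

$$\liminf P\Big(\max_k|\lambda_k-c_k|>\theta\varepsilon_n\Big)\ge1-\delta.$$

(b) *For every symmetric $z$ with unit variance and finite fourth moment, (1) implies that $\max_k|\lambda_k-\gamma_k|\to0$ in probability. However, for every positive sequence $\varepsilon_n\to0$ there are such a $z$, matrices $A$ satisfying (1), and a subsequence along which, for $D=I$ and all deterministic $c_k$,*

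$$P\Big(\max_k|\lambda_k-c_k|>\varepsilon_n\Big)\to1.$$

*Proof.* For (a), take $q\ge p-4$ and $\ell=an^{1/(2p-6)}$. For large $n$, the right-hand side of (4) is at most $Ca^{3-p}$, while $M\ge ca^{3-p}$ in Theorem 3.3. These constants do not depend on $a$. Choose $a$ large for the first assertion and small for the second.

The first assertion of (b) is (4) with $\ell$ a small multiple of $\sqrt n$. For the second, put $\ell_n=\max(\varepsilon_n\sqrt m,\,n^{1/4})$ and pass to a subsequence with $\sum(\ell_n/\sqrt n)^{1/2}\le1/2$. Distribute the mass $\ell_n^{-4}(\ell_n/\sqrt n)^{1/2}$ equally between $\pm\ell_n$. Put the remaining mass on two symmetric points, chosen so that the variance is one. This law has a finite fourth moment, and along the subsequence

$$\sqrt n\,\ell_n^3P(|z|\ge\ell_n)\ge(\sqrt n/\ell_n)^{1/2}\to\infty.$$

Theorem 3.3 applies with $M=\infty$. □
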